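\documentclass[onecolumn,notitlepage]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{{\mathbb R}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calR}{{\mathcal R}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\calV}{{\mathcal V}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\bmx}{{\boldsymbol x}}
\newcommand{\bmphi}{{\boldsymbol \phi}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Global Convergence of Optimal Transport-based Coverage Control on Bounded Convex Workspaces: An Asymptotically Sharp Condition on the Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In optimal transport-based coverage control (OTCC), each of $n$ robots moves with gain $k$ toward the centroid of its Laguerre region, while the weights of the regions are adapted with gain $k'$.
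Inoue, Ito and Yoshida, who proposed the method, gave a Hessian condition for the Lyapunov stability of an equilibrium.
We prove a global result on compact convex workspaces of diameter $D$, after extending the control law to regions of zero mass.
If $k'/k>nD^2/(4\sin^2\frac{\pi}{2n+2})$, then for every target density, every solution starting from distinct positions in the workspace converges to the set of equilibria without collision.
If the density is also globally subanalytic, each solution has a single limit, and an equilibrium is Lyapunov stable if and only if it locally minimizes the transport cost.
In one dimension, the condition $k'/k>\lfloor n^2/4\rfloor D^2$ suffices.
We also construct densities with attracting limit cycles. They show that, in the worst case over densities, the one-dimensional threshold is exact for every $n\ge2$, and that the threshold in higher dimensions is $(1+O(1/n))\,n^3D^2/\pi^2$.
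\end{abstract}

\maketitle

\section{Introduction}

Coverage control asks a group of mobile robots to spread out according to a given density.
The classical law of Cort\'es et al.~\cite{Cortes2004} drives each robot to the centroid of its Voronoi region.
Inoue, Ito and Yoshida~\cite{Inoue2021} generalized it to the \emph{optimal transport-based coverage control (OTCC)}, in which the regions carry weights that evolve so as to equalize their masses.
The positions descend, and the weights ascend, the Kantorovich dual function $F$.
The main theorem of \cite{Inoue2021} states that an equilibrium is Lyapunov stable if the Hessian of $F$ with respect to the positions is positive definite around it.
It does not say whether the robots ever approach an equilibrium. This cannot be read off from $F$, which is not monotone along solutions.

Convergence is known for related methods in which the masses are balanced exactly before each move~\cite{Cortes2010,Merigot2021}.
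In particular, Portales, Cazelles and Pauwels~\cite{Portales2026} proved that the balanced Lloyd iteration has a single limit when the density is globally subanalytic.
Continuous-time dynamics with exact optimal weights are studied in \cite{Machado2026,Gu2026}, and other laws for equitable partitions in \cite{Pavone2011}.
In the OTCC, however, the weights lag behind the positions, and the system is a gradient descent-ascent flow.
For such methods, a large gain ratio is known to give local convergence~\cite{Li2022}, and global convergence under smoothness and strong concavity or similar hypotheses~\cite{Lin2020,Doan2021}.
These hypotheses fail here. The function $F$ is not smooth where robots meet, and its strong concavity requires regions of positive mass and a connectedness assumption on the density~\cite{Kitagawa2019}.
Limit cycles at small gain ratios have been found for other min-max problems~\cite{Ha2026,Zheng2026}.
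To our knowledge, neither global convergence nor its failure has been established for the OTCC.

In this study, we determine how large the ratio of the weight gain $k'$ to the position gain $k$ must be for the OTCC to converge for all target densities.
We consider $n\ge2$ robots starting at distinct points of a compact convex workspace of diameter $D$, and we complete the control law at regions of zero mass, where it is undefined in \cite{Inoue2021}.
Our results are the following:
\begin{itemize}
\item If $k'/k>nD^2/(4\sin^2\frac{\pi}{2n+2})$, all solutions converge to the set of equilibria, with no regularity assumption on the density (Theorem~\ref{thm:main}).
\item Under the same condition, local minimality of the transport cost is necessary and sufficient for Lyapunov stability, provided that the density is globally subanalytic or the equilibrium is isolated (Theorem~\ref{thm:main}).
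\item In one dimension, $k'/k>\lfloor n^2/4\rfloor D^2$ suffices, and the positions converge to a global optimum (Theorem~\ref{thm:1d}).
\item Some density has an attracting limit cycle whenever $k'/k<\lfloor n^2/4\rfloor D^2$ or, in two or more dimensions, $k'/k<\frac n4D^2\cot^2\frac{\pi}{2n}$ (Theorem~\ref{thm:cycle}). Our threshold is thus exact in one dimension, and exact up to a factor $1+O(1/n)$ otherwise.
\end{itemize}
For arbitrary gains, we add a local criterion for exponential stability (Proposition~\ref{prop:local}).

Several tools come from earlier work.
Lyapunov functions that add the duality gap to the value function are standard in min-max optimization~\cite{Lin2020,Doan2021}.
We replace strong concavity by the acyclicity of the mass exchange between two Laguerre partitions, following Bansil and Kitagawa~\cite{Bansil2020}.
The separation of the robots rests on the monotonicity of centroids, as in \cite{Merigot2021,Machado2026}.
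The use of subanalytic densities follows \cite{Portales2026}, and the stability criterion is modeled on that of Absil and Kurdyka for gradient flows~\cite{Absil2006}.

\textit{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $s^\pm\coloneqq\max\{\pm s,0\}$, and $\one^\perp\coloneqq\{\eta\in\bbR^n\mid\sum_i\eta_i=0\}$.
The workspace $\Omega\subset\bbR^d$ is compact and convex, with nonempty interior and diameter $D$.
A \emph{target density} is any probability density $\rho_T$ that vanishes outside $\Omega$, and $\rho_T(A)\coloneqq\int_A\rho_T(y)\dd y$.
The open set of all $\bmx=(x_1,\ldots,x_n)\in(\bbR^d)^n$ with pairwise distinct entries is denoted by $\calX$.

\section{Review of Semi-discrete Optimal Transport}\label{sec:OT}

This section collects the known facts that we use.
For positions $\bmx\in\calX$ and weights $\bmphi\in\bbR^n$, let
\begin{align}
c_i(y)\coloneqq\frac12\|x_i-y\|^2-\phi_i,\qquad c(y)\coloneqq\min_i c_i(y).
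\end{align}

\begin{definition}[Laguerre regions]
The \emph{Laguerre region} of robot $i$, its mass, and its centroid are
\begin{align}
\calV_i\coloneqq\{y\in\Omega\mid c_i(y)=c(y)\},\qquad
a_i\coloneqq\rho_T(\calV_i),\qquad
b_i\coloneqq\frac1{a_i}\int_{\calV_i}y\rho_T(y)\dd y\quad(a_i>0).
\end{align}
The weights are \emph{balanced} for $\bmx$ if $a_i=1/n$ for all $i$.
\end{definition}

Let $W(\bmx)$ be the optimal cost of transporting $\frac1n\sum_i\delta_{x_i}$ to $\rho_T$, with the cost function $\frac12\|x-y\|^2$. The dual function is
\begin{align}
F(\bmx,\bmphi)\coloneqq\frac1n\sum_i\phi_i+\int c(y)\rho_T(y)\dd y .
\end{align}

\begin{proposition}[\cite{Aurenhammer1998,Merigot2021}]\label{prop:duality}
The function $F$ is $C^1$ on $\calX\times\bbR^n$ and concave in $\bmphi$, with
\begin{align}\label{eq:gradF}
\nabla_{\phi_i}F=\frac1n-a_i,\qquad \nabla_{x_i}F=\int_{\calV_i}(x_i-y)\rho_T(y)\dd y .
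\end{align}
We have $W(\bmx)=\max_{\bmphi}F(\bmx,\bmphi)$, and the maximizers $\hat\bmphi$ are the balanced weights.
Their regions $\hat\calV_i$ are determined by $\bmx$ up to $\rho_T$-null sets.
The function $W$ is $C^1$ on $\calX$, and
\begin{align}\label{eq:gradW}
\nabla_{x_i}W=\frac1n(x_i-\hat b_i),
\end{align}
where $\hat b_i$ is the centroid of $\hat\calV_i$.
\end{proposition}

No regularity of $\rho_T$ is needed here.
Ties between the $c_i$ occur only on finitely many hyperplanes, so dominated convergence gives \eqref{eq:gradF}.
The uniqueness of the $\hat\calV_i$ is also the case $e=0$ of Proposition~\ref{prop:exchange} below, and Danskin's theorem then gives \eqref{eq:gradW}.

\section{Controlled System}\label{sec:system}

The centroid $b_i$ is undefined when $a_i=0$, and a global analysis has to include this case. We set
\begin{align}
\calK_i\coloneqq\operatorname*{argmin}_{y\in\Omega}\,\{c_i(y)-c(y)\}.
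\end{align}
Since $c_i-c=\max_j(c_i-c_j)$ is convex, $\calK_i$ is nonempty, compact and convex.
It equals $\calV_i$ whenever $\calV_i\neq\emptyset$.
Otherwise it is the place where the region first appears as $\phi_i$ increases.

\begin{definition}\label{def:OTCC}
For gains $k,k'>0$, the OTCC of \cite{Inoue2021} is the system
\begin{align}\label{eq:OTCC}
\dot x_i=k\,(b_i-x_i),\qquad \dot\phi_i=k'\Big(\frac1n-a_i\Big).
\end{align}
When $a_i=0$, we allow $b_i$ to be any point of $\calK_i$.
A \emph{solution} is a locally absolutely continuous curve $z=(\bmx,\bmphi)$ in $\calX\times\bbR^n$, with $\bmx(0)\in\Omega^n$, that satisfies \eqref{eq:OTCC} almost everywhere.
An \emph{equilibrium} is a point of $\calX\times\bbR^n$ where $a_i=1/n$ and $x_i=b_i$ for all $i$.
\end{definition}

We do not assume that solutions are unique, and our statements apply to all of them.
The sum $\sum_i\phi_i$ is conserved, and adding a common constant to the weights changes neither $F$ nor the right-hand side of \eqref{eq:OTCC}.
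Stability can therefore be tested within a hyperplane $\sum_i\phi_i=\text{const}$.
We call an equilibrium \emph{isolated} if it is isolated among the equilibria of its hyperplane.
Equilibrium positions are centroids of densities on $\Omega$, so they lie in the interior of $\Omega$.

\begin{proposition}\label{prop:existence}
A solution exists for every initial state in $(\calX\cap\Omega^n)\times\bbR^n$. Every solution extends to all $t\ge0$, satisfies $\bmx(t)\in\Omega^n$, and obeys
\begin{align}\label{eq:no_collision}
\|x_i(t)-x_j(t)\|\ge e^{-kt}\|x_i(0)-x_j(0)\|.
\end{align}
\end{proposition}
\begin{proof}
The map $z\mapsto\calK_i$ has a closed graph. The centroid lies in $\calK_i$ and is continuous on the open set where $a_i>0$.
Hence the right-hand side of \eqref{eq:OTCC} is upper semicontinuous on $\calX\times\bbR^n$, with nonempty compact convex values.
Such an inclusion has local solutions, and a solution can be continued as long as it stays in a compact subset of the domain~\cite[\S7]{Filippov1988}.

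For $y\in\calK_i$ and $y'\in\calK_j$, adding the inequalities $(c_i-c)(y)\le(c_i-c)(y')$ and $(c_j-c)(y')\le(c_j-c)(y)$ gives
\begin{align}\label{eq:monotone}
(x_i-x_j)^\top(y-y')\ge0 .
\end{align}
Taking $y=b_i$ and $y'=b_j$ yields $\frac{\mathrm d}{\mathrm dt}\|x_i-x_j\|\ge-k\|x_i-x_j\|$, and thus \eqref{eq:no_collision}.
The point $x_i(t)=e^{-kt}x_i(0)+k\int_0^te^{-k(t-s)}b_i(s)\dd s$ lies in $\Omega$ by convexity, and $|\dot\phi_i|\le k'$.
So the solution stays in a compact subset of $\calX\times\bbR^n$ on bounded time intervals.
\end{proof}

\section{Stability Analysis}\label{sec:stability}

In this section, we prove global convergence and characterize the stable equilibria. We use the abbreviations
\begin{align}
e_i\coloneqq a_i-\frac1n,\qquad \alpha_i\coloneqq ne_i,\qquad v_i\coloneqq b_i-x_i,\qquad \delta_i\coloneqq b_i-\hat b_i ,
\end{align}
and the residual
\begin{align}
\calR(z)\coloneqq k\sum_ia_i\|v_i\|^2+k'\|e\|^2 .
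\end{align}
The residual is continuous on $(\calX\cap\Omega^n)\times\bbR^n$ and vanishes exactly at the equilibria.

A function is \emph{globally subanalytic} if it is definable in the o-minimal structure $\bbR_{\rm an}$.
Examples are semialgebraic densities and analytic densities truncated to a compact semialgebraic set, such as Gaussian mixtures on a box~\cite[Example~2.1]{Portales2026}.

\begin{theorem}\label{thm:main}
Let $\rho_T$ be any target density, and suppose that
\begin{align}\label{eq:gain}
\frac{k'}{k}>\Gamma_nD^2,\qquad \Gamma_n\coloneqq\frac{n}{4\sin^2\frac{\pi}{2n+2}} .
\end{align}
Put $\theta\coloneqq\frac12(1-k\Gamma_nD^2/k')$. Then the following hold.
\begin{enumerate}
\item[(i)] Along every solution, $\int_0^\infty\calR\dd t$ is finite. It is at most $D^2/\theta$ if $\bmphi(0)=0$.
\item[(ii)] Every solution is bounded, satisfies $\inf_{t\ge0}\|x_i(t)-x_j(t)\|>0$ for $i\ne j$, and converges to the set of equilibria. In particular, $a_i\to1/n$ and $x_i-b_i\to0$.
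\item[(iii)] If $\rho_T$ is globally subanalytic, every solution has finite length and converges to a single equilibrium.
\item[(iv)] Let $(\bmx^*,\bmphi^*)$ be an equilibrium, and suppose that it is isolated or that $\rho_T$ is globally subanalytic. Then it is Lyapunov stable if and only if $\bmx^*$ is a local minimizer of $W$.
\end{enumerate}
\end{theorem}

The proof uses the $C^1$ function
\begin{align}\label{eq:Lyapunov}
\Lambda\coloneqq2W-(1-\theta)F=(1+\theta)W+(1-\theta)(W-F)\ \ge\ 0 .
\end{align}
To show that $\Lambda$ decreases, we first compare the current regions with the balanced ones.
The ordering and the partial sums in the next proof are those of \cite[Section~2]{Bansil2020}, where an $\ell^1$ estimate is derived. We need an $\ell^2$ estimate with a precise constant.

\begin{proposition}\label{prop:exchange}
Let $T_i\coloneqq\max\{\rho_T(\calV_i\setminus\hat\calV_i),\rho_T(\hat\calV_i\setminus\calV_i)\}$. Then
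\begin{align}\label{eq:exchange}
T_i\le\sum_je_j^+,\qquad \sum_iT_i^2\le\frac{\Gamma_n}{n}\|e\|^2 .
\end{align}
\end{proposition}
\begin{proof}
Let $\pi_{ij}\coloneqq\rho_T(\calV_i\cap\hat\calV_j)$.
If $i\ne j$ and $\pi_{ij}>0$, the intersection contains a point $y$ with $c_i(y)<c_j(y)$, and then
\begin{align}
\hat\phi_i-\hat\phi_j\le\frac12\|x_i-y\|^2-\frac12\|x_j-y\|^2<\phi_i-\phi_j .
\end{align}
Label the robots so that $\phi_i-\hat\phi_i$ is nonincreasing in $i$. Then $\pi_{ij}=0$ for $i>j$, and so
\begin{align}
S_l\coloneqq\sum_{i\le l}e_i=\sum_{i\le l<j}\pi_{ij},\qquad S_0=S_n=0 .
\end{align}
Hence $\rho_T(\calV_i\setminus\hat\calV_i)=\sum_{j>i}\pi_{ij}\le S_i$ and $\rho_T(\hat\calV_i\setminus\calV_i)=\sum_{j<i}\pi_{ji}\le S_{i-1}$.
Thus $T_i\le M_i\coloneqq\max\{S_{i-1},S_i\}$, which gives the first inequality.

We have $M_i=S_{i-1}+e_i^+=S_i+e_i^-$. With $M_0=M_{n+1}=e_0=e_{n+1}=0$, it follows that
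\begin{align}
\sum_{i=0}^n(M_{i+1}-M_i)^2=\sum_{i=0}^n(e_{i+1}^+-e_i^-)^2\le\|e\|^2 .
\end{align}
The left-hand side is the quadratic form of the $n\times n$ tridiagonal matrix with entries $(-1,2,-1)$. Its smallest eigenvalue is $4\sin^2\frac{\pi}{2n+2}=n/\Gamma_n$, which gives the second inequality.
\end{proof}

\begin{proposition}\label{prop:key}
Let $\bmx\in\calX\cap\Omega^n$, and define
\begin{align}
q_i\coloneqq\delta_i+\alpha_i^+v_i,\qquad Q_i\coloneqq(\alpha_i-1)\|v_i\|^2+2\delta_i^\top v_i .
\end{align}
Then $\|q_i\|\le nDT_i$, and
\begin{align}\label{eq:key}
\frac1n\sum_iQ_i\le\Gamma_nD^2\|e\|^2 .
\end{align}
\end{proposition}
\begin{proof}
For any $p\in\Omega$, including the case $a_i=0$, we have
\begin{align}\label{eq:moment}
\int_{\calV_i\setminus\hat\calV_i}(y-p)\rho_T(y)\dd y-\int_{\hat\calV_i\setminus\calV_i}(y-p)\rho_T(y)\dd y=\frac{\delta_i}{n}+e_i(b_i-p).
\end{align}
Add a point mass at $p$ to the lighter of the two measures on the left, so that both have mass $T_i$. This does not change the integrals.
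The left-hand side is then $T_i$ times a difference of two points of $\Omega$, so its norm is at most $DT_i$.
Choose $p=x_i$ if $e_i\ge0$, and $p=b_i$ if $e_i<0$. In both cases the right-hand side of \eqref{eq:moment} is $q_i/n$, which proves the first claim. Next,
\begin{align}
Q_i=2q_i^\top v_i-(1+|\alpha_i|)\|v_i\|^2\le\|q_i\|^2\le n^2D^2T_i^2 ,
\end{align}
and \eqref{eq:key} follows from \eqref{eq:exchange}.
\end{proof}

From here on, the value of $\Gamma_n$ enters the proof only through \eqref{eq:key}.

\begin{proposition}\label{prop:decrease}
Under \eqref{eq:gain}, every solution satisfies
\begin{align}\label{eq:decrease}
\dot\Lambda\le-\theta\,\calR\qquad\text{almost everywhere},
\end{align}
and remains in a compact subset of $(\calX\cap\Omega^n)\times\bbR^n$.
\end{proposition}
\begin{proof}
Equations \eqref{eq:gradF} and \eqref{eq:gradW} give
\begin{align}
\dot F=-k\sum_ia_i\|v_i\|^2+k'\|e\|^2,\qquad \dot W=\frac kn\sum_i(\delta_i-v_i)^\top v_i .
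\end{align}
By \eqref{eq:key} and the definition of $\theta$,
\begin{align}
2\dot W-\dot F=\frac kn\sum_iQ_i-k'\|e\|^2\le-2\theta k'\|e\|^2 .
\end{align}
Adding $\theta\dot F$ yields \eqref{eq:decrease}. Since $\Lambda\ge0$, we obtain
\begin{align}\label{eq:integral}
\int_0^\infty\calR\dd t\le\frac{\Lambda(z(0))}{\theta}.
\end{align}

We next bound the weights. Since $-(1-\theta)F\le\Lambda\le\Lambda(z(0))$, the function $F$ is bounded below along the solution. On the other hand,
\begin{align}
F\le\frac{D^2}{2}+\frac1n\sum_i\phi_i-\max_i\phi_i .
\end{align}
As $\sum_i\phi_i$ is constant, $\bmphi$ is bounded.

It remains to separate the robots.
By absolute continuity of the integral, there is $r>0$ such that every slab of width $r$ has $\rho_T$-mass at most $1/(4n)$.
Fix $i\ne j$, and put $\ell\coloneqq\|x_i-x_j\|$ and $u\coloneqq(x_i-x_j)/\ell$.
By \eqref{eq:monotone}, $u^\top(y-b_j)\ge0$ for $y\in\calK_i$.
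If $a_i\ge1/(2n)$, at least half of the mass of $\calV_i$ satisfies $u^\top(y-b_j)\ge r$, so that $u^\top(b_i-b_j)\ge r/2$. Therefore
\begin{align}
\dot\ell\ge-k\ell+\frac{kr}{2}(1-\chi(t)),
\end{align}
where $\chi$ is the indicator of the times at which $a_i<1/(2n)$.
By \eqref{eq:integral}, $\chi$ is integrable, so $\int_0^te^{-k(t-s)}\chi(s)\dd s\to0$.
Hence $\liminf_{t\to\infty}\ell(t)\ge r/2$. Together with \eqref{eq:no_collision}, this gives $\inf_t\ell(t)>0$.
\end{proof}

The next proposition relates $\Lambda$ to $W$. Its proof allows for balanced weights that are not unique up to a constant, as can happen when the support of $\rho_T$ is disconnected.

\begin{proposition}\label{prop:minimizer}
The critical points of $\Lambda$ are the equilibria.
An equilibrium $(\bmx^*,\bmphi^*)$ is a local minimizer of $\Lambda$ if and only if $\bmx^*$ is a local minimizer of $W$.
\end{proposition}
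\begin{proof}
We have $\nabla_\phi\Lambda=(1-\theta)e$, and $\nabla_{x_i}\Lambda=-(1+\theta)v_i/n$ when $e=0$. This proves the first claim.
By \eqref{eq:Lyapunov}, $\Lambda\ge(1+\theta)W$, with equality at balanced weights. This gives the ``if'' part.
For the ``only if'' part, it suffices to find weights balanced for $\bmx$ that tend to $\bmphi^*$ as $\bmx\to\bmx^*$.

Let $\kappa\coloneqq\max_i\max_{y\in\Omega}\frac12\big|\|x_i-y\|^2-\|x_i^*-y\|^2\big|$.
Among the weights balanced for $\bmx$, choose $\bmphi$ that minimizes the difference between the largest and the smallest entry of $\bmphi-\bmphi^*$.
Suppose that the sorted entries have a gap larger than $2\kappa$, and let $A$ be the set of indices above the gap.
For any weights with this gap, the union of the regions indexed by $A$ contains the corresponding union at $(\bmx^*,\bmphi^*)$. Its mass is thus at least $|A|/n$.

Now lower the weights in $A$ by a small common amount, keeping the gap larger than $2\kappa$.
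The regions indexed by $A$ can only shrink, while their total mass stays at least $|A|/n$, so each keeps mass $1/n$.
The other regions can only grow, so they also keep mass $1/n$.
This contradicts the choice of $\bmphi$.
Hence, after a common shift, $|\phi_i-\phi_i^*|\le2(n-1)\kappa$ for all $i$, and $\kappa\to0$ as $\bmx\to\bmx^*$.
\end{proof}

For subanalytic densities we use two known results.

\begin{proposition}[\cite{Cluckers2011,Kurdyka1998}]\label{prop:KL}
(a) If $f(z,y)$ is globally subanalytic and integrable in $y$ for each $z$, then $z\mapsto\int f(z,y)\dd y$ is definable in the o-minimal structure $\bbR_{\rm an,exp}$.

(b) Let $G$ be $C^1$ on an open set containing $z^*$ and definable in an o-minimal structure.
Then there is a continuous increasing function $\Psi$ on an interval $[0,s_0)$, of class $C^1$ on $(0,s_0)$ and with $\Psi(0)=0$, such that
\begin{align}\label{eq:KL}
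\Psi'\big(G(z)-G(z^*)\big)\,\|\nabla G(z)\|\ge1
\end{align}
for all $z$ near $z^*$ with $G(z)>G(z^*)$.
\end{proposition}

\begin{proposition}\label{prop:length}
Assume \eqref{eq:gain}, and let $\rho_T$ be globally subanalytic. Let $z^*$ be an equilibrium and $\Lambda^*\coloneqq\Lambda(z^*)$.
There are a ball $\calU$ centered at $z^*$, a constant $C_0$, and a function $\Psi$ as above with the following properties.
Every equilibrium in $\calU$ has $\Lambda=\Lambda^*$.
Every arc of a solution that starts at a point $z_0$ and lies in $\calU\cap\{\Lambda\ge\Lambda^*\}$ has length at most $C_0\Psi(\Lambda(z_0)-\Lambda^*)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:KL}(a), $F$ is definable. So are $W=\max_{\bmphi}F$ and $\Lambda$.
Applying \eqref{eq:KL} to $\Lambda$ and to $-\Lambda$ shows that all critical points near $z^*$ have the value $\Lambda^*$.

Choose $\calU$ so small that $\bmx\in\Omega^n$ and $a_i\ge1/(2n)$ on it.
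By Propositions~\ref{prop:exchange} and \ref{prop:key}, $\|\delta_i\|\le\|q_i\|+D\alpha_i^+$ is bounded by a constant times $\|e\|$.
Hence both $\|\nabla\Lambda\|$ and $\|\dot z\|$ are bounded by a constant times $\sqrt{\calR}$ on $\calU$.
While $\Lambda>\Lambda^*$, \eqref{eq:KL} and \eqref{eq:decrease} give
\begin{align}
\|\dot z\|\le\Psi'(\Lambda-\Lambda^*)\,\|\nabla\Lambda\|\,\|\dot z\|\le-C_0\frac{\mathrm d}{\mathrm dt}\Psi(\Lambda-\Lambda^*).
\end{align}
If $\Lambda$ reaches $\Lambda^*$, it is constant on the rest of the arc, so that $\calR=0$ and $\dot z=0$ there. Integration gives the bound.
\end{proof}

We now combine these propositions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) This follows from \eqref{eq:integral}. If $\bmphi(0)=0$, then $F\ge0$ at $t=0$, and so $\Lambda(z(0))\le2W(\bmx(0))\le D^2$.

(ii) The solution is Lipschitz in time and, by Proposition~\ref{prop:decrease}, stays in a compact set on which $\calR$ is continuous.
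Thus $\calR(z(t))$ is uniformly continuous and integrable, so it tends to zero.
Every limit point is therefore an equilibrium.

(iii) Let $z^*$ be a limit point. Then $\Lambda(z(t))$ decreases to $\Lambda^*$.
Choose $t_0$ such that $\|z(t_0)-z^*\|+C_0\Psi(\Lambda(z(t_0))-\Lambda^*)$ is smaller than the radius of $\calU$.
By Proposition~\ref{prop:length}, the solution stays in $\calU$ after $t_0$ and has finite length. Hence it converges to $z^*$.

(iv) We work in the hyperplane containing $z^*=(\bmx^*,\bmphi^*)$.
Suppose that $\bmx^*$ is a local minimizer of $W$. Then $\Lambda\ge\Lambda^*$ near $z^*$ by Proposition~\ref{prop:minimizer}.
In the subanalytic case, Proposition~\ref{prop:length} keeps a solution starting at $z_0$ near $z^*$ within distance $\|z_0-z^*\|+C_0\Psi(\Lambda(z_0)-\Lambda^*)$ of $z^*$. This bound tends to zero as $z_0\to z^*$, which is stability.
In the isolated case, the minimum is strict, because any nearby point with $\Lambda=\Lambda^*$ is a local minimizer and hence an equilibrium.
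Stability then follows because $\Lambda$ is nonincreasing.

Suppose that $\bmx^*$ is not a local minimizer of $W$.
In both cases there is a closed ball around $z^*$ in which all equilibria have $\Lambda=\Lambda^*$.
By Proposition~\ref{prop:minimizer}, there are initial states arbitrarily close to $z^*$ with $\Lambda<\Lambda^*$.
The limit points of the corresponding solutions are equilibria with $\Lambda<\Lambda^*$, so these solutions leave the ball. Hence $z^*$ is unstable.
\end{proof}

On the line, the required gain ratio drops from order $n^3$ to order $n^2$.

\begin{theorem}\label{thm:1d}
Let $d=1$, let $\rho_T$ be any target density, and suppose that $k'/k>\lfloor n^2/4\rfloor D^2$.
Then all conclusions of Theorem~\ref{thm:main} hold, with $\lfloor n^2/4\rfloor$ in place of $\Gamma_n$ in the definition of $\theta$.
Moreover, along every solution, $\bmx(t)$ converges to a global minimizer of $W$.
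\end{theorem}

The proof rests on the following replacement for \eqref{eq:key}.

\begin{proposition}\label{prop:key1d}
If $d=1$ and $\bmx\in\calX\cap\Omega^n$, then $\frac1n\sum_iQ_i\le\lfloor n^2/4\rfloor D^2\|e\|^2$.
\end{proposition}
\begin{proof}
By scaling and relabeling, let $\Omega=[0,1]$ and $x_1<\cdots<x_n$. Put
\begin{align}
P\coloneqq\sum_i\alpha_i^+=\sum_i\alpha_i^-,\qquad r_i\coloneqq(1+\alpha_i^+)|\delta_i| .
\end{align}
We first show that
\begin{align}\label{eq:l1}
\sum_ir_i\le P .
\end{align}
Let $U_i(y)$ be the fraction of the mass of $\calV_i$ that lies in $(y,1]$. If $a_i=0$, let $U_i(y)$ be the indicator of $b_i>y$.
Define $\hat U_i(y)$ in the same way from $\hat\calV_i$. Then
\begin{align}\label{eq:U}
\delta_i=\int_0^1(U_i-\hat U_i)\dd y,\qquad \sum_i(1+\alpha_i)U_i(y)=n\rho_T((y,1])=\sum_i\hat U_i(y).
\end{align}
By \eqref{eq:monotone}, the intervals $\calK_i$ are ordered from left to right. So $U_i(y)>0$ implies $U_j(y)=1$ for all $j>i$, and the same holds for $\hat U$.
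Two vectors in $[0,1]^n$ with this property are comparable componentwise. For each $y$, the second identity in \eqref{eq:U} therefore gives
\begin{align}
\sum_i(1+\alpha_i^+)|U_i-\hat U_i|=\Big|\sum_i(1+\alpha_i^+)(U_i-\hat U_i)\Big|=\Big|\sum_i\alpha_i^-U_i-\sum_i\alpha_i^+\hat U_i\Big|\le P .
\end{align}
Integrating in $y$ proves \eqref{eq:l1}.

We next show that $\sum_iQ_i\le P^2$.
For a fixed $i$, write $s=\alpha_i^+$, $v=v_i$ and $\delta=\delta_i$. Then $|v|,|\delta|\le1$ and $Q_i\le(s-1)v^2+2\delta v$.

Suppose that $P\le1$, so that $0\le s\le1$. The quadratic form
\begin{align}
(1+s)\delta(\delta+sv)-\{(s-1)v^2+2\delta v\}=(1+s)\delta^2-(1-s)(2+s)\delta v+(1-s)v^2
\end{align}
has discriminant $-s(1-s)(s^2+3s+4)\le0$, so it is nonnegative. Hence $Q_i\le r_i|q_i|$.
Propositions~\ref{prop:exchange} and \ref{prop:key} give $|q_i|\le nT_i\le P$, and \eqref{eq:l1} yields $\sum_iQ_i\le P^2$.

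Suppose that $P>1$. If $s\le1$, then
\begin{align}
Q_i\le(1-s)(2\delta v-v^2)+2s\delta v\le(1-s)\delta^2+2s|\delta|\le r_i .
\end{align}
If $s>1$, then $Q_i\le s-1+2|\delta|\le s-1+r_i$.
Since $\sum_i(\alpha_i-1)^+\le P-1$, we obtain $\sum_iQ_i\le2P-1\le P^2$.

Finally, the claim is now clear if $e=0$. Otherwise, let $l\in\{1,\ldots,n-1\}$ be the number of positive $\alpha_i$.
The Cauchy--Schwarz inequality gives $n^2\|e\|^2\ge P^2/l+P^2/(n-l)$.
Therefore $P^2/n\le l(n-l)\|e\|^2\le\lfloor n^2/4\rfloor\|e\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
The proof of Theorem~\ref{thm:main} applies with Proposition~\ref{prop:key1d} in place of \eqref{eq:key}.
By \eqref{eq:no_collision}, the order of the robots is preserved, say $x_1<\cdots<x_n$.
For this order, the balanced regions are consecutive intervals of mass $1/n$. So the $\hat b_i$ are constants, and (ii) gives $x_i(t)\to\hat b_i$.
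On ordered configurations, $W=\frac1{2n}\sum_i(x_i-\hat b_i)^2+\text{const}$.
Since $W$ is continuous and invariant under permutations, the limit is a global minimizer.
\end{proof}

\begin{remark}
The Hessian condition of \cite[Theorem~1]{Inoue2021} gives $W(\bmx)\ge F(\bmx,\bmphi^*)>F(\bmx^*,\bmphi^*)=W(\bmx^*)$ for $\bmx\ne\bmx^*$ near $\bmx^*$.
It is thus a special case of the minimality condition in Theorem~\ref{thm:main}(iv), which involves no second derivatives and, for subanalytic densities, includes non-isolated minimizers.
\end{remark}

The local theorem of \cite{Inoue2021} restricts neither the gains nor the support of the density.
We close this section with a complement in that setting. It is a linearization argument of the kind used in \cite{Li2022}.

\begin{proposition}\label{prop:local}
Let $\rho_T$ be a probability density with finite second moment, where $\Omega=\bbR^d$ is allowed, and let $F$ be $C^2$ near an equilibrium.
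At this point, with weight variations restricted to $\one^\perp$, put $H=\nabla_x^2F$, $B=\nabla_x\nabla_\phi F$ and $L=-\nabla_\phi^2F$.
Suppose that $L$ and $\Sigma\coloneqq H+BL^{-1}B^\top$ are positive definite, and that
\begin{align}\label{eq:local}
nk\,\lambda_{\min}(H)+k'\lambda_{\min}(L)>0 .
\end{align}
Then the equilibrium is locally exponentially stable in its hyperplane.
In particular, this holds for all $k,k'>0$ if $H$ and $L$ are positive definite.
\end{proposition}
\begin{proof}
The linearization is $\dot\xi=-nk(H\xi+B\eta)$, $\dot\eta=k'(B^\top\xi-L\eta)$.
Zero is not an eigenvalue, because $L$ and $\Sigma$ are invertible.
Let $(\xi,\eta)$ be an eigenvector for a nonzero imaginary eigenvalue.
Multiply the two equations by $\bar\xi^\top/(nk)$ and $\bar\eta^\top/k'$, respectively. The imaginary and real parts give
\begin{align}
\frac{\|\xi\|^2}{nk}=\frac{\|\eta\|^2}{k'},\qquad \bar\xi^\top H\xi+\bar\eta^\top L\eta=0,
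\end{align}
which contradicts \eqref{eq:local}.
Since \eqref{eq:local} persists when $k'$ increases, no eigenvalue crosses the imaginary axis, and it suffices to treat large $k'$.
With $\zeta\coloneqq L\eta-B^\top\xi$, we have
\begin{align}
\frac12\frac{\mathrm d}{\mathrm dt}\big(\xi^\top\Sigma\xi+\zeta^\top L^{-1}\zeta\big)=-nk\|\Sigma\xi\|^2+nk\|BL^{-1}\zeta\|^2-k'\|\zeta\|^2 ,
\end{align}
which is negative definite for large $k'$.
\end{proof}

The matrix $L$ is the weighted graph Laplacian computed in \cite{Inoue2021}. It is positive definite on $\one^\perp$ when that graph is connected.

\section{Oscillating Examples}\label{sec:examples}

In this section, we construct densities on which the OTCC oscillates forever. They show that the gain conditions above cannot be substantially weakened.

\begin{theorem}\label{thm:cycle}
Let $\Omega$ be any workspace, $n\ge2$ and $k,k'>0$. Suppose that
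\begin{align}\label{eq:low_gain}
\frac{k'}{k}<\Big\lfloor\frac{n^2}{4}\Big\rfloor D^2,\qquad\text{or that}\qquad d\ge2\ \text{ and }\ \frac{k'}{k}<\frac n4D^2\cot^2\frac{\pi}{2n}.
\end{align}
Then there is a continuous semialgebraic target density for which the OTCC, in the hyperplane $\sum_i\phi_i=0$, has
\begin{enumerate}
\item[(a)] a nonconstant, orbitally asymptotically stable periodic orbit on which all $a_i$ are positive, and
\item[(b)] an unstable equilibrium $(\bmx^*,\bmphi^*)$ such that $\bmx^*$ is a strict local minimizer of $W$.
\end{enumerate}
\end{theorem}

Both $\Gamma_n$ and $\frac n4\cot^2\frac\pi{2n}$ equal $(1+O(1/n))\,n^3/\pi^2$.
The densities will have a narrow peak on each boundary between consecutive regions, arranged as follows.

\begin{definition}[Chain]
A \emph{chain} consists of interior points $x_1^*,\ldots,x_n^*$ and $m_1,\ldots,m_{n-1}$ of $\Omega$ with two properties.
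First, in some Cartesian coordinates, the $x_i^*$ lie on the first axis, and the first coordinates of $x_1^*,m_1,x_2^*,\ldots,m_{n-1},x_n^*$ are strictly increasing.
Second, $(m_j-x_{j+1}^*)^\top(m_{j+1}-x_{j+1}^*)\le0$ for $1\le j\le n-2$.
\end{definition}

For a chain, define linear maps $C:(\bbR^d)^n\to\bbR^{n-1}$ and $E:\bbR^n\to\bbR^{n-1}$ by
\begin{align}
(C\xi)_j=(m_j-x_j^*)^\top\xi_j-(m_j-x_{j+1}^*)^\top\xi_{j+1},\qquad (E\eta)_j=\eta_j-\eta_{j+1}.
\end{align}
Both are onto, by their triangular structure. We put
\begin{align}\label{eq:gamma0}
N\coloneqq nCC^\top,\qquad K\coloneqq EE^\top,\qquad \gamma_0\coloneqq\max_{J\ne0}\frac{J^\top NJ}{J^\top KJ}.
\end{align}
The matrix $N$ has nonnegative entries and a positive diagonal.
The matrix $K$ is tridiagonal with entries $(-1,2,-1)$, and all entries of $K^{-1}$ are positive.

We use the Hopf bifurcation theorem in the following form.

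\begin{proposition}[{\cite[Section~3.4]{Guckenheimer1983}}]\label{prop:Hopf}
Consider a smooth family of vector fields, with parameter $\gamma$, that vanish at the origin.
Suppose that at $\gamma=\gamma_H$ the linearization has a pair of simple nonzero imaginary eigenvalues, and that all other eigenvalues have negative real parts.
Suppose also that the real part of the pair has a negative derivative in $\gamma$, and that the first Lyapunov coefficient is negative.
Then, for $\gamma<\gamma_H$ close to $\gamma_H$, the origin is unstable, and there is an orbitally asymptotically stable periodic orbit that shrinks to the origin as $\gamma\to\gamma_H$.

If the equation on the center manifold is $\dot\sigma=-\omega\upsilon+X$, $\dot\upsilon=\omega\sigma+Y$, where $X$ and $Y$ start with cubic terms, then the Lyapunov coefficient has the sign of $X_{\sigma\sigma\sigma}+X_{\sigma\upsilon\upsilon}+Y_{\sigma\sigma\upsilon}+Y_{\upsilon\upsilon\upsilon}$ at the origin.
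\end{proposition}

\begin{proposition}\label{prop:chain}
If $\Omega$ contains a chain with $k'/k<\gamma_0$, the conclusion of Theorem~\ref{thm:cycle} holds.
\end{proposition}
\begin{proof}
Denote the prescribed ratio by $\gamma_T<\gamma_0$. We rescale time so that $k=1$, and treat $\gamma=k'$ as a parameter.

\emph{Step 1: the density.}
Choose $\bmphi^*\in\one^\perp$ so that $c_j(m_j)=c_{j+1}(m_j)$ at $(\bmx^*,\bmphi^*)$ for all $j$.
The regions are then the slabs cut out by the hyperplanes through the $m_j$ orthogonal to the first axis.
Let $\beta$ be the probability density proportional to $(1-\|y\|^2)^+$, and let $\beta_\varepsilon(y)\coloneqq\varepsilon^{-d}\beta(y/\varepsilon)$.
For numbers $\mu_j>0$ to be fixed in Step~3, and $\mu_0=\mu_n=0$, set
\begin{align}\label{eq:density}
\rho_T(y)\coloneqq\varepsilon\sum_{j=1}^{n-1}\mu_j\beta_\varepsilon(y-m_j)+\sum_{i=1}^n\Big(\frac1n-\varepsilon\frac{\mu_{i-1}+\mu_i}{2}\Big)\beta_\varepsilon(y-y_i).
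\end{align}
Here $y_i=x_i^*+O(\varepsilon)$ solves the linear equation that makes $x_i^*$ the centroid of slab $i$.
For small $\varepsilon>0$, this is a continuous semialgebraic target density. Each slab has mass $1/n$, so $(\bmx^*,\bmphi^*)$ is an equilibrium.

\emph{Step 2: the rescaled system.}
Write $\bmx=\bmx^*+\varepsilon\xi$ and $\bmphi=\bmphi^*+\varepsilon\eta$ with $\eta\in\one^\perp$.
Put $s\coloneqq C\xi+E\eta$ and $h_j\coloneqq\|x_{j+1}^*-x_j^*\|$.
For small $(\xi,\eta,\varepsilon)$, the peak at $y_i$ lies in $\calV_i$, and the peak at $m_j$ lies in $\calV_j\cup\calV_{j+1}$. Moreover,
\begin{align}
\frac1\varepsilon(c_{j+1}-c_j)(m_j+\varepsilon y)=s_j-h_jy^{(1)}+\frac\varepsilon2\big(\|y-\xi_{j+1}\|^2-\|y-\xi_j\|^2\big),
\end{align}
where $y^{(1)}$ is the first coordinate of $y$.
This expression is affine in $y$. So robot $j$ receives the part of the rescaled peak in a half-space $\{u_j^\top y\le t_j\}$ with $\|u_j\|=1$.
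Both $u_j$ and $t_j$ are analytic in $(\xi,\eta,\varepsilon)$ near zero, and $t_j=s_j/h_j$ at $\varepsilon=0$.

The one-dimensional marginal $\bar\beta(t)$ of $\beta$ is proportional to $(1-t^2)^{(d+1)/2}$ for $|t|<1$.
By radial symmetry, the half-space has $\beta$-mass $\frac12+\int_0^{t_j}\bar\beta(t)\dd t$ and first moment $u_j\int_{-1}^{t_j}t\bar\beta(t)\dd t$.
Let $f_j$ and $\Delta_j$ be $\mu_j$ times the deviations of these two quantities from their values at $(\xi,\eta)=0$, and let $\Delta_0=\Delta_n=0$. Then
\begin{align}\label{eq:ab}
a_i=\frac1n+\varepsilon(E^\top f)_i,\qquad a_i(b_i-x_i^*)=\varepsilon(C^\top f)_i+\varepsilon^2(\Delta_i-\Delta_{i-1}),
\end{align}
and the OTCC becomes
\begin{align}\label{eq:rescaled}
\dot\xi_i=-\xi_i+\frac{(C^\top f)_i+\varepsilon(\Delta_i-\Delta_{i-1})}{1/n+\varepsilon(E^\top f)_i},\qquad \dot\eta=-\gamma E^\top f .
\end{align}
This vector field vanishes at $(\xi,\eta)=0$ and extends analytically through $\varepsilon=0$.

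At $\varepsilon=0$, the orthogonal projection of $\xi$ onto $\ker C$ decouples and decays like $e^{-t}$. The remaining coordinates $p\coloneqq C\xi$ and $q\coloneqq E\eta$ satisfy
\begin{align}\label{eq:limit}
\dot p=-p+Nf(p+q),\qquad \dot q=-\gamma Kf(p+q),\qquad f_j(s)=w_js_j-w_j's_j^3+O(s_j^5).
\end{align}
Here $w_j=\mu_j\bar\beta(0)/h_j$ can be given any positive value, and $w_j'>0$ because $\bar\beta''(0)<0$.

\emph{Step 3: the spectrum at $\varepsilon=0$.}
All entries of $K^{-1}N$ are positive.
By the Perron--Frobenius theorem, its largest eigenvalue $\gamma_0$ is simple and has an eigenvector $J$ with positive entries. The entries of $KJ=NJ/\gamma_0$ are also positive.
Let $\gamma_1<\gamma_0$ be the next eigenvalue, with $\gamma_1=0$ if $n=2$.
Fix $\tau>0$ such that
\begin{align}
\gamma_H\coloneqq\gamma_0-\tau>\max\{\gamma_1,\gamma_T\}.
\end{align}
Put $\zeta\coloneqq\tau KJ$, and choose the $\mu_j$ so that $w_j=J_j/\zeta_j$. With $M\coloneqq\operatorname{diag}(1/w_j)$, we have
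\begin{align}\label{eq:common}
MJ=\zeta,\qquad KJ=\frac1\tau\zeta,\qquad NJ=\frac{\gamma_0}{\tau}\zeta .
\end{align}
Since $M$, $K$ and $N$ are symmetric, the complementary subspaces $\bbR\zeta$ and $J^\perp$ are invariant under $NM^{-1}$ and $KM^{-1}$.
The linearization of \eqref{eq:limit} therefore splits into two blocks.

The block with $p,q\in\bbR\zeta$ has trace $(\gamma_H-\gamma)/\tau$ and determinant $\gamma/\tau$.
Its eigenvalues cross the imaginary axis at $\gamma_H$ as required in Proposition~\ref{prop:Hopf}, with frequency $\omega=\sqrt{\gamma_H/\tau}$.

Let $(p,q)$ be a complex eigenvector of the other block, with eigenvalue $\lambda$, and put $u\coloneqq M^{-1}(p+q)$.
Then $(\lambda+1)p=Nu$ and $\lambda q=-\gamma Ku$.
If $u=0$, then $p=-q\ne0$, which forces both $\lambda=-1$ and $\lambda=0$. So $u\ne0$, and eliminating $p$ and $q$ gives
\begin{align}\label{eq:quadratic}
\lambda^2\,\bar u^\top Mu+\lambda\,\bar u^\top(M+\gamma K-N)u+\gamma\,\bar u^\top Ku=0 .
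\end{align}
By \eqref{eq:common}, $J^\top Ku=J^\top(p+q)/\tau=0$, and hence $\bar u^\top Nu\le\gamma_1\bar u^\top Ku$.
At $\gamma=\gamma_H$, all three coefficients in \eqref{eq:quadratic} are thus positive, and $\operatorname{Re}\lambda<0$.

\emph{Step 4: the Lyapunov coefficient at $\varepsilon=0$.}
System \eqref{eq:limit} has no quadratic terms.
Up to third order, the equation on the center manifold is therefore obtained by setting $p=p_0\zeta$, $q=q_0\zeta$ and projecting along $J^\perp$.
With $\sigma\coloneqq p_0+q_0$, \eqref{eq:common} gives
\begin{align}
\dot p_0=-p_0+\frac{\gamma_0}{\tau}(\sigma-g\sigma^3),\qquad \dot q_0=-\frac{\gamma_H}{\tau}(\sigma-g\sigma^3),\qquad g\coloneqq\frac{\sum_jw_j'\zeta_j^4}{J^\top\zeta}>0 .
\end{align}
In terms of $\sigma$ and $\upsilon\coloneqq-q_0/\omega$, this reads
\begin{align}
\dot\sigma=-\omega\upsilon-g\sigma^3,\qquad \dot\upsilon=\omega\sigma-\omega g\sigma^3 .
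\end{align}
The Lyapunov coefficient has the sign of $-6g$, which is negative.

\emph{Step 5: small positive $\varepsilon$.}
By the implicit function theorem and continuity, \eqref{eq:rescaled} satisfies the hypotheses of Proposition~\ref{prop:Hopf} for all small $\varepsilon>0$, at a value $\gamma_H(\varepsilon)$ that tends to $\gamma_H$.
So for some $\gamma>\gamma_T$, the equilibrium is unstable and there is a periodic orbit as in (a).

To verify minimality, note that $E$ is invertible on $\one^\perp$. The equation $f=0$ thus defines $\eta$ as an analytic function of $(\xi,\varepsilon)$ near zero.
By \eqref{eq:ab}, these weights are balanced, and $\hat b_i-x_i^*=n\varepsilon^2(\Delta_i-\Delta_{i-1})$.
The derivative of $\hat b_i$ with respect to $\bmx=\bmx^*+\varepsilon\xi$ is therefore $O(\varepsilon)$.
By \eqref{eq:gradW}, $\nabla^2W(\bmx^*)=I/n+O(\varepsilon)$, which is positive definite for small $\varepsilon$. This proves (b) at the ratio $\gamma$.

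Finally, place the origin in $\Omega$ and let $r\coloneqq\sqrt{\gamma_T/\gamma}<1$.
Then $r^{-d}\rho_T(\cdot/r)$ is again a target density.
The map $(\bmx,\bmphi)\mapsto(r\bmx,r^2\bmphi)$ sends solutions with positive masses and ratio $\gamma$ to solutions for this density with ratio $\gamma_T$, and it multiplies $W$ by $r^2$.
It therefore preserves (a) and (b).
\end{proof}

It remains to choose the chains.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
For the first condition in \eqref{eq:low_gain}, let $l=\lfloor n/2\rfloor$, and take a segment of length close to $D$ in the interior of $\Omega$.
Place $x_1^*,m_1,\ldots,x_l^*$ in this order near one end of it, and $m_l,x_{l+1}^*,\ldots,x_n^*$ near the other end. This is a chain.
The vector $J_j=\min\{j/l,(n-j)/(n-l)\}$ satisfies
\begin{align}
J^\top KJ=\frac1l+\frac1{n-l},\qquad J^\top NJ\ge N_{ll}\ge n\|m_l-x_l^*\|^2 .
\end{align}
Hence $\gamma_0\ge l(n-l)\|m_l-x_l^*\|^2$, and this bound can be made arbitrarily close to $\lfloor n^2/4\rfloor D^2$.

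For the second condition, let $0<h<D/2$. Choose coordinates in which $(0,\pm h,0,\ldots,0)$ are interior points of $\Omega$. For small $\ell>0$, the points
\begin{align}
x_i^*=(i\ell,0,\ldots,0),\qquad m_j=\big((j+\tfrac12)\ell,\,(-1)^jh,\,0,\ldots,0\big)
\end{align}
form a chain with $N=n(h^2+\ell^2/4)(4I-K)$.
The smallest eigenvalue of $K$ is $4\sin^2\frac\pi{2n}$, so
\begin{align}
\gamma_0=n\Big(h^2+\frac{\ell^2}{4}\Big)\cot^2\frac{\pi}{2n}.
\end{align}
This exceeds $k'/k$ when $h$ is close to $D/2$. In both cases, Proposition~\ref{prop:chain} completes the proof.
\end{proof}

\begin{remark}
The failure of convergence does not depend on the zeros of the density \eqref{eq:density}.
A smooth Lyapunov function for the periodic orbit provides a compact neighborhood that contains no equilibrium and on whose boundary the vector field points strictly inward.
On this neighborhood, an $L^1$-small change of $\rho_T$ changes the vector field by a uniformly small amount, so both properties persist.
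Under \eqref{eq:low_gain}, convergence therefore also fails, on an open set of initial states, for some density that is a positive polynomial on $\Omega$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that on a compact convex workspace, the OTCC converges globally to its equilibria for every target density once the gain ratio exceeds an explicit function of the number of robots and the diameter.
In this regime, for globally subanalytic densities or isolated equilibria, Lyapunov stability is equivalent to local minimality of the transport cost.
The limit cycles show that the worst-case threshold is exactly $\lfloor n^2/4\rfloor D^2$ for $d=1$, and that it lies between $\frac n4D^2\cot^2\frac\pi{2n}$ and $\Gamma_nD^2$ for $d\ge2$.
Its exact value for $d\ge2$, and the behavior at the threshold itself, are not determined here.
A particular density may allow much smaller ratios, such as those in the simulations of \cite{Inoue2021}. For these, we have only the local result of Proposition~\ref{prop:local}, and global conditions adapted to the density are a natural next question.

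\end{document}
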